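\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[left=2.6cm,right=2.6cm,top=3.0cm,bottom=3.0cm]{geometry}
\usepackage[colorlinks]{hyperref}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\tn}[2]{|\!|\!|#1|\!|\!|_{#2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\dx}{\,\mathrm{d}\boldsymbol{x}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\eh}{\mathcal{E}_h}
\newcommand{\ehi}{\mathcal{E}_h^{\mathrm{int}}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
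\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Vh}{\mathbf{V}_h}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\lift}{\mathsf{L}}

\title[Effective well rates in the RDA method for Darcy flow]{Effective Well Rates in a Reconstructed Discontinuous Approximation for Darcy Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we ask whether the stabilized reconstructed discontinuous approximation (RDA) of Cui, Gao, Li, Liu, Yang and Zhao converges when each well occupies a single element. We work on a square with unit permeability, an impermeable boundary and quasi-uniform polygonal meshes. Although the scheme is consistent and coercive, the answer is in general negative. A well of rate $Q$ in an element $K$ produces the velocity singularity of a well of rate $s_KQ$, possibly together with a point vortex, and one symmetric positive definite solve gives all the factors $s_K$. We prove that the error is equivalent to the size of these defects, up to a positive power of the mesh size. For boundary wells on uniform grids, we identify the error as a screened potential. Convergence fails with quadratic elements, for every penalty parameter, for a well on a side of a uniform grid and for an interior well on a periodic nonuniform grid. It also fails for the quarter five-spot problem with linear elements on row--column patches and velocity penalty at least one. Piecewise constant liftings of the jumps remove the defect, give order $1-\varepsilon$ for wells and the optimal $L^2$ order for smooth solutions, and preserve the mesh-independent preconditioner.

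\noindent\textbf{keywords}: Darcy flow; Reconstructed discontinuous approximation; Point sources; Five-spot problem; Adjoint consistency.
\end{abstract}

\maketitle

\section{Introduction}

We study Darcy flow driven by wells in the square $\Omega=(0,L)^2$ with boundary $\Gamma$:
\begin{equation}\label{eq:darcy}
\bu+\nabla p=0,\quad \nabla\cdot\bu=f\quad\text{in }\Omega,\qquad \bu\cdot\bn=0\quad\text{on }\Gamma,\qquad \int_\Omega p\dx=0 .
\end{equation}
The wells are finitely many distinct points $\x_i\in\overline\Omega$ with rates $Q_i\ne0$, where $\sum_iQ_i=0$. In a computation, it is customary to spread the $i$-th well over one element $K_i$ with $\x_i\in\overline{K_i}$. The exact and the discrete sources are then
\begin{equation}\label{eq:wells}
f=\sum_iQ_i\delta_{\x_i},\qquad f_h=\sum_iQ_i\frac{\mathbf 1_{K_i}}{|K_i|}.
\end{equation}
Two wells in opposite corners give the quarter five-spot problem, a standard test in reservoir simulation.

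Stabilized mixed methods for \eqref{eq:darcy} avoid the inf-sup condition by adding residuals of the equations to the Galerkin form. The residual of Darcy's law is used in \cite{HMW,MH}, and the formulations in \cite{CL} also contain least squares terms for the divergence and the curl. Recently, Cui, Gao, Li, Liu, Yang and Zhao \cite{CGLLYZ} combined these terms with jump penalties and with the reconstructed discontinuous approximation (RDA) of \cite{LMSY}, which has one unknown per element in every degree. They proved an optimal energy estimate for smooth solutions and, extending \cite{LLY}, constructed a mesh-independent preconditioner. They also computed the quarter five-spot problem with the source $f_h$ \cite[Example~5.3]{CGLLYZ}. Their error estimates do not apply to that problem, since the exact velocity is not in $L^2(\Omega)$. This leads to our question: \emph{does the scheme deliver the prescribed rate from a well that occupies one element?}

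For other methods, point sources are known to reduce the order of convergence without changing the limit. We refer to \cite{Casas,Scott} for conforming elements, to \cite{HW} for the symmetric interior penalty method, and to \cite{WZ} for mixed methods. The closest work is that of F\"uhrer, Heuer and Karkulik \cite{FHK}, who prove convergence of a conforming least squares method and of a discontinuous Petrov--Galerkin method for regularized point loads; see also \cite{MMRZ}. Least squares methods can lose much mass on a given mesh \cite{CN}. It is also known that discontinuous Galerkin (DG) methods without adjoint consistency can lose accuracy in $L^2$ and in output functionals \cite{ABCM,HHSS,OD}. We know of no earlier result in which the rate of a well stays wrong as $h\to0$ for a consistent and coercive Darcy discretization, or in which the rate actually delivered is determined.

The source of the difficulty is simple. The stabilization fits the \emph{elementwise} divergence of the velocity to $f_h$, whereas the flux away from the well depends on its \emph{distributional} divergence. The two differ by the normal jumps. A well in one element is never resolved, so the jumps around it can carry a fixed fraction of its rate.

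We obtain three results, all for problem \eqref{eq:darcy} on quasi-uniform meshes with stable patches. First, we attach to each element an effective rate $s_K$ and a circulation $t_K$. For all degrees and penalty parameters, the scheme converges if and only if $s_{K_i}\to1$ at every well and $t_{K_i}\to0$ at every interior well (Theorem~\ref{thm:main}). The main tool is a weighted estimate for the discontinuous least squares projection, which needs no periodicity of the mesh. For boundary wells on uniform grids, we also determine the velocity and pressure errors throughout the domain (Theorem~\ref{thm:limit}). Second, we show that piecewise constant liftings of the jumps give $s_K=1$ exactly and restore convergence, with order $1-\varepsilon$. For smooth solutions, the corrected scheme gains one order in $L^2$ over the estimate of \cite{CGLLYZ} (Theorem~\ref{thm:cure}). Third, we prove that the original scheme fails in three simple configurations (Theorems~\ref{thm:periodic}--\ref{thm:corner}). With quadratic elements, nine-element patches and velocity penalty $1$, a well on a side of a uniform grid loses about $7.8\%$ of its rate in the limit. On a grid with column widths $3h,h,h$, an interior well gains $9.7\%$ or loses $14.6\%$, according to its column. The third configuration is the quarter five-spot problem with linear elements. For the quadratic corner wells used in \cite[Example~5.3]{CGLLYZ}, our criterion applies, but we have not evaluated $s_K$.

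Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:scheme} states the scheme and relates its error to the effective rates. The correction is analyzed in Section~\ref{sec:cure}, the examples are worked out in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}\label{sec:prelim}

This section collects what we need about the reconstructed spaces and about Green's functions on the square.

Let $\Th$ be a partition of $\Omega$ into convex polygons of diameter comparable to $h$. We assume that it has a conforming, shape-regular and quasi-uniform triangular refinement of comparable mesh size. The sets of all faces and of interior faces are $\eh$ and $\ehi$, the length of a face is $h_e$, and $\x_K$ is the barycenter of $K$. Throughout, $h$ is sufficiently small. The constants $C,c>0$ do not depend on $h$ or on the choice of elements. They may depend on the degrees, the penalty parameters, the mesh and patch constants, the wells, and the exponents in a statement. We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ pairing, $r'=r/(r-1)$, $B_\rho(\x)$ for a disc, and $U_{\x}=\Omega\cap B_{Ch}(\x)$, where $C$ may grow from line to line.

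Each element $K$ has a patch $S(K)\ni K$. Given values $v(\x_{K'})$, the reconstruction $\cR v|_K$ is the polynomial of a fixed degree that takes the value $v(\x_K)$ at $\x_K$ and fits the values at the other barycenters of $S(K)$ in the least squares sense. As in \cite{CGLLYZ}, we require the patches to be local, unisolvent and stable.

\begin{assumption}\label{as:patch}
The patch $S(K)$ lies in $B_{Ch}(\x_K)$, the fit is unique, and
$\|\cR v\|_{L^\infty(K)}\le C\max_{K'\in S(K)}|v(\x_{K'})|$.
\end{assumption}

The velocity space $\Vh$ and the pressure space $W_h$ are the ranges of reconstructions of degrees $m_{\bv}\ge1$ and $m_q\ge1$. Both operators are denoted by $\cR$. They are projections, and they reproduce polynomials of their degree. Pressures are taken modulo constants, with the zero-mean representative in Lebesgue norms. We put $X_h=\Vh\times(W_h/\mathbb R)$.

Let $\nabla^\perp=(-\partial_y,\partial_x)$ and $D\bv=(\nabla\cdot\bv,\nabla\times\bv)$. A subscript $h$ denotes elementwise differentiation. On an interior face, with outward normals $\bn^\pm$ and tangents $\boldsymbol t^\pm=(-n_2^\pm,n_1^\pm)$, we set
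\[
\jump q=q^+\bn^++q^-\bn^-,\qquad \avg{\bv}=\tfrac12(\bv^++\bv^-),\qquad
J\bv=(\bv^+\!\cdot\bn^++\bv^-\!\cdot\bn^-,\ \bv^+\!\cdot\boldsymbol t^++\bv^-\!\cdot\boldsymbol t^-).
\]
On a boundary face, we set $J\bv=(\bv\cdot\bn,0)$ and $\jump q=0$. For $1<r<\infty$, let
\[
\tn{(\bv,q)}{r}^r=\|\bv\|_{L^r}^r+\|\nabla_h\bv\|_{L^r}^r+\|\nabla_hq\|_{L^r}^r+\sum_{e\in\eh}h^{1-r}\big(\|J\bv\|_{L^r(e)}^r+\|\jump q\|_{L^r(e)}^r\big).
\]
For $r=2$, this is equivalent to the energy norm of \cite{CGLLYZ}. Let $X^r$ be the space of pairs $\xi=(\bv,q)\in[W^{1,r}(\Omega)]^2\times(W^{1,r}(\Omega)/\mathbb R)$ with $\bv\cdot\bn=0$ on $\Gamma$, normed by $\|\nabla\xi\|_{L^r}$. We define $\pi_h\xi\in X_h$ by reconstructing the element means of $\xi$.

\begin{lemma}\label{lem:transfer}
There is a linear map $E_h$ on $X_h$ with $\pi_hE_h=I$ such that $\pi_h:X^r\to X_h$ and $E_h:X_h\to X^r$ are bounded uniformly in $h$, for each $1<r<\infty$. Moreover,
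\[
\|\xi-\pi_h\xi\|_{L^r}\le Ch\|\nabla\xi\|_{L^r}\quad(\xi\in X^r),\qquad
\tn{\xi-\pi_h\xi}{2}\le Ch\|\xi\|_{H^2}\quad(\xi\in X^2\cap H^2).
\]
\end{lemma}

\begin{proof}
The operator $\pi_h$ is locally bounded in $L^r$ and reproduces affine functions. Its estimates follow from the Bramble--Hilbert lemma on the convex sets $U_{\x}$ and from the trace and inverse inequalities. To define $E_h\xi_h$, we average $\xi_h$ at the vertices of the triangular refinement, as in \cite{KP}, set the normal velocity components to zero at boundary vertices, and interpolate linearly. On each $K$, we then add a multiple of a bubble function so that the mean equals $\xi_h(\x_K)$. Thus $\pi_hE_h=I$. On $K$, the function $|E_h\xi_h-\xi_h|$ is bounded by a constant times the maximum of $h|\nabla_h\xi_h|$ and of the jumps on the elements touching $K$. Scaling gives the bound for $E_h$.
\end{proof}

Applying the Sobolev and Morrey inequalities to $E_h\xi_h$, we get, for $\xi_h=(\bv,q)\in X_h$,
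\begin{equation}\label{eq:sobolev}
\|\xi_h\|_{L^4}\le C\tn{\xi_h}{r}\quad(r\ge\tfrac43),\qquad
\operatorname{osc}_{U_{\x}}q\le Ch^{1-2/r}\tn{\xi_h}{r}\quad(r>2).
\end{equation}

We use reflection to the torus $\mathbb T=(\mathbb R/2L\mathbb Z)^2$. Pressures and tangential velocity components are extended evenly across each side, and normal components oddly. A pair of measures $\mu=(\mu_1,\mu_2)$ on $\overline\Omega$ is extended as the sum of its four mirror images, with $\mu_1$ even and $\mu_2$ odd in each variable. All convolutions are taken on $\mathbb T$ after this extension. For $\x,\x'\in\overline\Omega$, no image of $\x'$ is closer to $\x$ than $\x'$ itself.

Let $\cG$ be the zero-mean solution of $\Delta\cG=\delta_0-1/|\mathbb T|$. We define $T$ by the first of the following formulas, and the second is a consequence:
\begin{equation}\label{eq:T}
T\mu=\nabla\cG*\mu_1+\nabla^\perp\cG*\mu_2,\qquad DT\mu=\mu-\big(\mu_1(\overline\Omega)/|\Omega|,0\big).
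\end{equation}
In particular, $T((s,t)\delta_{\x_0})=s\nabla N_{\x_0}+t\nabla^\perp G_{\x_0}$, where $N_{\x_0}$ and $G_{\x_0}$ are the zero-mean Neumann and the Dirichlet Green's functions of $\Delta$ on $\Omega$. We have $G_{\x_0}=0$ for $\x_0\in\Gamma$. The solution of \eqref{eq:darcy} with the source $f$ in \eqref{eq:wells} is
\begin{equation}\label{eq:exact}
\bu=\sum_iQ_i\nabla N_{\x_i},\qquad p=-\sum_iQ_iN_{\x_i}.
\end{equation}
Let $\eta_\ell$ be a standard radial mollifier supported in $B_\ell(0)$. The function $\cG-\frac1{2\pi}\log|\x|$ is smooth near $0$, and $\nabla\cG$ is harmonic away from $0$. Hence, for small $\ell$ and $1<r<2$,
\begin{equation}\label{eq:kernels}
\begin{gathered}
|\nabla^3(\eta_\ell*\cG)(\x)|\le C(\ell+|\x|)^{-3},\qquad
|(\nabla\cG-\eta_\ell*\nabla\cG)(\x)|\le C|\x|^{-1}\mathbf 1_{\{|\x|\le\ell\}},\\
\|\nabla\cG(\cdot-\x)-\nabla\cG\|_{L^r(\mathbb T)}\le C|\x|^{2/r-1}.
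\end{gathered}
\end{equation}

\section{Numerical Scheme}\label{sec:scheme}

In this section, we state the scheme, define the effective rates, and prove that they determine the error. A switch $\vartheta\in\{0,1\}$ lets us treat the original scheme and its correction together.

For a function $j$ on the faces, the piecewise constant lifting is
\[
\lift j|_K=\frac1{|K|}\Big(\frac12\int_{\partial K\setminus\Gamma}j\ds+\int_{\partial K\cap\Gamma}j\ds\Big).
\]
Fix $\alpha,\beta>0$. Let $\cH$ be the space of pairs $z=(z^\circ,z^\partial)\in[L^2(\Omega)]^2\times[L^2(\eh)]^2$ with
\[
\ip{z}{\tilde z}=(z^\circ,\tilde z^\circ)+\sum_{e\in\eh}\frac{2\alpha}{h_e}\int_ez^\partial\cdot\tilde z^\partial\ds,\qquad \|z\|^2=\ip zz .
\]
We define $\cB\bv=(D_h\bv-\vartheta\lift J\bv,\,J\bv)\in\cH$ and $\nabla_\vartheta q=\nabla_hq-\vartheta\lift\jump q$, and introduce the forms
\begin{align*}
b_h(\bv,q)&=(\bv,\nabla_hq)-\sum_{e\in\ehi}\int_e\avg{\bv}\cdot\jump q\ds,\\
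\cL(\bu,p;\bv,q)&=(\bu,\bv)+b_h(\bv,p)-b_h(\bu,q)-\tfrac12(\bu+\nabla_\vartheta p,\bv-\nabla_\vartheta q)+\sum_{e\in\ehi}\frac{\beta}{h_e}\int_e\jump p\cdot\jump q\ds,\\
\cA(\bu,p;\bv,q)&=\tfrac12\ip{\cB\bu}{\cB\bv}+\cL(\bu,p;\bv,q).
\end{align*}
With $F_h=((f_h,0),0)\in\cH$, the discrete solution $(\bu_h,p_h)\in X_h$ is defined by
\begin{equation}\label{eq:scheme}
\cA(\bu_h,p_h;\bv,q)=\tfrac12\ip{F_h}{\cB\bv}+(f_h,q),\qquad\forall\,(\bv,q)\in X_h.
\end{equation}
For $\vartheta=0$, this is exactly the scheme of \cite{CGLLYZ} with unit permeability and zero boundary flux; we have only integrated by parts in $b_h$. We call $\vartheta=1$ the \emph{corrected scheme}.

By the H\"older and trace inequalities, for piecewise smooth arguments and $1<r<\infty$,
\begin{equation}\label{eq:cont}
\begin{aligned}
|\cA(\xi;\xi')|&\le C\tn{\xi}{r}\tn{\xi'}{r'},\\
|\cL(\bv,q;\xi')|&\le C\big(\|\bv\|_{L^r}+h\|\nabla_h\bv\|_{L^r}+\tn{(0,q)}{r}\big)\tn{\xi'}{r'} .
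\end{aligned}
\end{equation}
The broken Gaffney inequality \cite[Lemma~3.2]{CGLLYZ} states that
\[
\|\nabla_h\bv\|_{L^2}^2\le C\Big(\|\bv\|_{L^2}^2+\|D_h\bv\|_{L^2}^2+\sum_{e\in\eh}h^{-1}\|J\bv\|_{L^2(e)}^2\Big),\qquad\forall\,\bv\in\Vh .
\]
Since $\|\lift j\|_{L^2}^2\le C\sum_eh^{-1}\|j\|_{L^2(e)}^2$, it follows for both values of $\vartheta$ and all $\xi=(\bv,q)\in X_h$ that
\begin{equation}\label{eq:coer}
\cA(\xi;\xi)=\tfrac12\big(\|\cB\bv\|^2+\|\bv\|_{L^2}^2+\|\nabla_\vartheta q\|_{L^2}^2\big)+\sum_{e\in\ehi}\frac{\beta}{h_e}\|\jump q\|_{L^2(e)}^2\ge c\tn{\xi}{2}^2 .
\end{equation}
Thus \eqref{eq:scheme} is uniquely solvable. Wells require stability for some exponent below $2$, which we obtain by the perturbation argument of Meyers \cite{Meyers} and Gr\"oger \cite{Groger}.

\begin{lemma}\label{lem:meyers}
There is $r_0\in(\frac32,2)$, independent of $h$, such that
\[
\tn{\xi_h}{r_0}\le C\sup_{0\ne\xi_h'\in X_h}\frac{\cA(\xi_h;\xi_h')}{\tn{\xi_h'}{r_0'}},\qquad\forall\,\xi_h\in X_h .
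\]
\end{lemma}

\begin{proof}
For $g\in[L^2(\Omega)]^{3\times2}$, let $\nabla\xi_g$ be the orthogonal projection of $g$ onto $\nabla X^2$. After reflection, this projection is $\nabla\Delta^{-1}\nabla\cdot$ on $\mathbb T$ in each row, so it is bounded on every $L^r$, $1<r<\infty$. Define an operator $\mathcal M$ by
\[
(\mathcal Mg,g')=\cA(\pi_h\xi_g;\pi_h\xi_{g'})+(g-\nabla E_h\pi_h\xi_g,\ g'-\nabla E_h\pi_h\xi_{g'}).
\]
By Lemma~\ref{lem:transfer}, \eqref{eq:cont} and \eqref{eq:coer}, it is bounded on $L^{3/2}$ and $L^2$ and coercive on $L^2$, uniformly in $h$. Hence $\|I-\tau\mathcal M\|_{L^2\to L^2}\le1-c$ for some fixed $\tau>0$. By the Riesz--Thorin theorem, the norm on $L^{r_0}$ is at most $1-c/2$ for some $r_0\in(\frac32,2)$. Therefore $\|g\|_{L^{r_0}}\le C\|\mathcal Mg\|_{L^{r_0}}$. For $g=\nabla E_h\xi_h$, we have $(\mathcal Mg,g')=\cA(\xi_h;\pi_h\xi_{g'})$ and $\tn{\xi_h}{r_0}\le C\|g\|_{L^{r_0}}$, which gives the claim.
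\end{proof}

We now define the effective rates. To $z\in\cH$ we associate the pair of measures
\[
\mu(z)=(z^\circ+\vartheta\lift z^\partial)\dx-z^\partial\ds\quad\text{on }\overline\Omega .
\]
For $\bv\in\Vh$, the extension of $\mu(\cB\bv)$ is $D\bv$ in the sense of distributions on $\mathbb T$. The extended field $\bv$ has zero mean, so
\begin{equation}\label{eq:rep}
\bv=T\mu(\cB\bv),\qquad \mu_1(\cB\bv)(\overline\Omega)=0 .
\end{equation}
Let $\be=((1,0),0)\in\cH$, and note that $T\mu(\be)=0$. By \eqref{eq:rep}, $\cB$ is injective on $\Vh$ and $\be\notin\cB\Vh$. Let $P_h$ be the orthogonal projection of $\cH$ onto
\[
Z_h=\cB\Vh\oplus\mathbb R\be .
\]
For the unit well $F_K=((\mathbf 1_K/|K|,0),0)$, we set
\begin{equation}\label{eq:def}
z_K=P_hF_K,\qquad (s_K,t_K)=\mu(z_K)(\overline\Omega),\qquad\text{so that}\quad z_K=\cB\bw_K+\frac{s_K}{|\Omega|}\be
\end{equation}
with a unique $\bw_K\in\Vh$. We call $s_K$ the \emph{effective rate} and $t_K$ the \emph{circulation} of $K$. One solve gives all the effective rates.

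\begin{lemma}\label{lem:formula}
Let $\vartheta=0$, and let $\bphi_h\in\Vh$ satisfy $\ip{\cB\bphi_h}{\cB\bv}=-\int_\Omega\nabla_h\cdot\bv\dx$ for all $\bv\in\Vh$. Then
\[
s_K=\frac{1+|K|^{-1}\int_K\nabla\cdot\bphi_h\dx}{1+|\Omega|^{-1}\int_\Omega\nabla_h\cdot\bphi_h\dx},\qquad\forall\,K\in\Th .
\]
\end{lemma}

\begin{proof}
The vector $z=\be+\cB\bphi_h\in Z_h$ is nonzero and orthogonal to $\cB\Vh$. Hence $\ip{\be}{z}=\|z\|^2>0$, and $\ip{F_K}{z}=\ip{z_K}{z}=s_K\ip{\be}{z}/|\Omega|$.
\end{proof}

In particular, the area-weighted mean of $s_K$ is $1$, although the individual values need not be.

Our next aim is to show that $z_K$ is concentrated near $K$. For $z\in\cH$, let $|z|_h$ be the piecewise constant function equal to $\|z^\circ\|_{L^\infty(K)}+h^{-1}\|z^\partial\|_{L^\infty(\partial K)}$ on $K$. Then
\[
|\mu(z)|(\overline K)\le C\int_K|z|_h\dx,\qquad |\ip z{\tilde z}|\le C\int_\Omega|z|_h|\tilde z|_h\dx .
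\]
If a weight $\omega$ varies by a bounded factor on each element, then $\|\omega z\|\le C\|\omega|z|_h\|_{L^2}$. The reverse inequality holds for $z\in Z_h$, since such $z$ are piecewise polynomial. Assumption~\ref{as:patch} and inverse inequalities give two local estimates. For smooth $\bv$ with $\bv\cdot\bn=0$ on $\Gamma$, subtracting an affine Taylor polynomial yields
\begin{equation}\label{eq:interp}
h^{-1}|\bv-\cR\bv|(\x)+|\cB\cR\bv-(D\bv,0)|_h(\x)\le Ch\|\nabla^2\bv\|_{L^\infty(U_{\x})}.
\end{equation}
For $\bv\in\Vh$ and Lipschitz $\chi$, subtracting the constant $\chi(\x)$ from $\chi$ yields
\begin{equation}\label{eq:comm}
|\cB\cR(\chi\bv)-\chi\cB\bv|_h(\x)\le Ch^{-2}\|\nabla\chi\|_{L^\infty(U_{\x})}\|\bv\|_{L^1(U_{\x})}.
\end{equation}

The following lemma is the main step. Weighted estimates of this kind are classical in maximum norm error analysis \cite{RS}, where they are closed by a duality argument that uses adjoint consistency. That property fails for $\vartheta=0$. We use instead the fact that, in two dimensions, $D$ is surjective up to one constant.

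\begin{lemma}\label{lem:weighted}
Let $1<\nu<2$, $\x_0\in\overline\Omega$ and $\omega=(1+|\x-\x_0|/h)^\nu$. Then $\|\omega P_hF\|\le C\|\omega F\|$ for all $F\in\cH$.
\end{lemma}

\begin{proof}
Let $M\ge1$ be a constant to be chosen, and put $\ell=Mh$ and $\Lambda=M^3h$. We may replace $\omega$ by the equivalent weight $(1+|\x-\x_0|/\Lambda)^\nu$. Then $|\nabla\omega^2|\le4\omega^2/\Lambda$. In this proof, $C$ is independent of $M$.

\emph{Step 1.} Let $\cK g(\x)=h\int_\Omega(\ell+|\x-\x'|)^{-3}g(\x')\dx'$. We claim that
\begin{equation}\label{eq:K}
\|\omega\cK\omega^{-1}\|_{L^2\to L^2}=\|\omega^{-1}\cK\omega\|_{L^2\to L^2}\le C/M .
\end{equation}
The two operators are adjoint. With $\rho=\Lambda+|\x'-\x_0|$, we have $\omega(\x)/\omega(\x')\le(1+|\x-\x'|/\rho)^\nu$. By Young's inequality, the part of the kernel with $|\x-\x'|\le\rho$ contributes at most $Ch/\ell$. Since $\nu<2$, the other part has squared Hilbert--Schmidt norm at most
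\[
Ch^2\int_\Omega\rho^{-2\nu}\int_{|\x-\x'|>\rho}|\x-\x'|^{2\nu-6}\dx\dx'\le Ch^2\int_\Omega\rho^{-4}\dx'\le C(h/\Lambda)^2 .
\]

\emph{Step 2.} Given $z=\cB\bv+\lambda\be\in Z_h$, we construct $\hat z\in Z_h$ close to $\omega^2z$. Let $\mu=\mu(z)$, so that $\bv=T\mu$, and put
\[
\tilde\bv=\eta_\ell*T\mu,\qquad \hat\bv=\eta_\ell*T(\omega^2\mu),\qquad \bv^\flat=\bv-\cR\tilde\bv\in\Vh .
\]
The smooth fields $\tilde\bv$ and $\hat\bv$ have zero normal component on $\Gamma$ by symmetry. By \eqref{eq:T}, $D\tilde\bv=\eta_\ell*\mu-(\lambda,0)$ and $D\hat\bv=\eta_\ell*(\omega^2\mu)-(\hat\lambda,0)$ for a constant $\hat\lambda$. We define
\[
\hat z=\cB\big(\cR\hat\bv+\cR(\omega^2\bv^\flat)\big)+\hat\lambda\be .
\]
Then
\begin{equation}\label{eq:four}
\begin{aligned}
\omega^2z-\hat z={}&\omega^2\big(\cB\cR\tilde\bv-(D\tilde\bv,0)\big)-\big(\cB\cR\hat\bv-(D\hat\bv,0)\big)\\
&+\big(\omega^2(\eta_\ell*\mu)-\eta_\ell*(\omega^2\mu),\,0\big)+\big(\omega^2\cB\bv^\flat-\cB\cR(\omega^2\bv^\flat)\big).
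\end{aligned}
\end{equation}
We bound $|\cdot|_h$ of the four terms, writing $g=|z|_h$. The first estimate in \eqref{eq:kernels} gives
\[
h\|\nabla^2\tilde\bv\|_{L^\infty(U_{\x})}\le C\cK g(\x),\qquad h\|\nabla^2\hat\bv\|_{L^\infty(U_{\x})}\le C\cK(\omega^2g)(\x).
\]
By \eqref{eq:interp}, the first two terms are therefore bounded by $C\omega^2\cK g$ and $C\cK(\omega^2g)$. Next,
\[
|\mu|(B_{C\ell}(\x))\le CM^3h^2\,\cK g(\x).
\]
Thus the third term is bounded by $C\omega^2(\ell/\Lambda)\ell^{-2}|\mu|(B_{C\ell}(\x))\le C\omega^2\cK g$. The second estimate in \eqref{eq:kernels} and \eqref{eq:interp} give
\[
\|\bv^\flat\|_{L^1(U_{\x})}\le\|\bv-\tilde\bv\|_{L^1(U_{\x})}+\|\tilde\bv-\cR\tilde\bv\|_{L^1(U_{\x})}
\le Ch|\mu|(B_{C\ell}(\x))+Ch^3\cK g(\x)\le C\Lambda h^2\cK g(\x).
\]
By \eqref{eq:comm}, the fourth term is also bounded by $C\omega^2\cK g$. Now \eqref{eq:K} shows that
\[
\|\omega^{-1}(\omega^2z-\hat z)\|\le(C/M)\|\omega z\|\le\tfrac12\|\omega z\|,
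\]
once $M$ is fixed large enough.

\emph{Step 3.} Take $z=P_hF$. Since $\hat z\in Z_h$ and $\|\omega^{-1}\hat z\|\le\frac32\|\omega z\|$,
\[
\|\omega z\|^2=\ip{F}{\hat z}+\ip{z}{\omega^2z-\hat z}\le\tfrac32\|\omega F\|\|\omega z\|+\tfrac12\|\omega z\|^2 .
\]
Hence $\|\omega z\|\le3\|\omega F\|$.
\end{proof}

\begin{lemma}\label{lem:well}
Let $\x_0\in\overline K$, $1<r<2$ and $\gamma=2/r-1$. Then $|s_K|+|t_K|\le C$, and
\begin{gather}
\int_\Omega\big(1+|\x-\x_0|/h\big)^\gamma|z_K|_h\dx\le C,\label{eq:moment}\\
\|\bw_K-s_K\nabla N_{\x_0}-t_K\nabla^\perp G_{\x_0}\|_{L^r}\le Ch^\gamma .\label{eq:far}
\end{gather}
\end{lemma}

\begin{proof}
Choose $\nu\in(1+\gamma,2)$. Lemma~\ref{lem:weighted} gives $\|\omega|z_K|_h\|_{L^2}\le C\|\omega F_K\|\le C/h$. The $L^2$ norm of $(1+|\x-\x_0|/h)^{\gamma-\nu}$ is at most $Ch$. The Cauchy--Schwarz inequality yields \eqref{eq:moment}, and hence the bound on $s_K$ and $t_K$. The function in \eqref{eq:far} equals $T\big(\mu(z_K)-(s_K,t_K)\delta_{\x_0}\big)$. By the last estimate in \eqref{eq:kernels}, its norm is at most $C\int|\x-\x_0|^\gamma\,\mathrm d|\mu(z_K)|\le Ch^\gamma$.
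\end{proof}

We return to the coupled problem, with $(\bu,p)$ given by \eqref{eq:exact}. Put
\[
\Theta_h=\sum_i|s_{K_i}-1|+\sum_{i:\,\x_i\in\Omega}|t_{K_i}|,\qquad
\bd_h=\sum_iQ_i\big((s_{K_i}-1)\nabla N_{\x_i}+t_{K_i}\nabla^\perp G_{\x_i}\big),
\]
and split the velocity as $\bu_h=\bw_h+\by_h$, where $\bw_h=\sum_iQ_i\bw_{K_i}$. By \eqref{eq:far},
\begin{equation}\label{eq:wh}
\|\bw_h-\bu-\bd_h\|_{L^r}\le Ch^{2/r-1},\qquad\|\bd_h\|_{L^r}\le C\Theta_h\qquad(1<r<2).
\end{equation}
By \eqref{eq:def}, we have $P_hF_h=\cB\bw_h+\lambda_h\be$ with $\lambda_h=\sum_iQ_i(s_{K_i}-1)/|\Omega|$. Thus \eqref{eq:scheme} becomes
\begin{equation}\label{eq:rem}
\tfrac12\ip{\cB\by_h}{\cB\bv}+\cL(\bu_h,p_h;\bv,q)=\tfrac12\lambda_h\ip{\be}{\cB\bv}+(f_h,q),\qquad\forall\,(\bv,q)\in X_h .
\end{equation}
We compare it with the mollified exact solution $p^h=\eta_h*p$, $\bu^h=-\nabla p^h$, $f^h=\nabla\cdot\bu^h$.

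\begin{lemma}\label{lem:residual}
Let $1<r<2$ and $\gamma=2/r-1$. For $\tilde p\in\{p^h,\cR p^h\}$,
\[
|\cA(\by_h,p_h-\tilde p;\xi)|\le C(\Theta_h+h^\gamma)\tn{\xi}{r'},\qquad\forall\,\xi\in X_h .
\]
\end{lemma}

\begin{proof}
We have $|\nabla^2p^h|\le C\sum_i(h+|\x-\x_i|)^{-2}$. Together with \eqref{eq:kernels} and the local approximation property of $\cR$, this gives
\begin{equation}\label{eq:moll}
\begin{gathered}
\|\bu-\bu^h\|_{L^r}+h\|\nabla\bu^h\|_{L^r}+\tn{(0,p^h-\cR p^h)}{r}\le Ch^\gamma,\\
\|p-p^h\|_{L^2}+\|p^h-\cR p^h\|_{L^2}+h\tn{(0,p^h-\cR p^h)}{2}\le Ch .
\end{gathered}
\end{equation}
Integration by parts shows that $\cL(\bu^h,p^h;\bv,q)=(f^h,q)$. Subtracting this from \eqref{eq:rem}, we obtain
\[
\cA(\by_h,p_h-\tilde p;\bv,q)=\tfrac12\lambda_h\ip{\be}{\cB\bv}+(f_h-f^h,q)+\cL(\bu^h-\bw_h,p^h-\tilde p;\bv,q).
\]
In the first term, $|\lambda_h|\le C\Theta_h$. The function $f_h-f^h$ is bounded in $L^1$, is supported in the sets $U_{\x_i}$, and has zero integral over each of them. So \eqref{eq:sobolev}, with $1-2/r'=\gamma$, bounds the second term. By \eqref{eq:wh} and \eqref{eq:moll}, $\|\bu^h-\bw_h\|_{L^r}\le C(\Theta_h+h^\gamma)$. The inverse inequality, applied to $\bw_h$ minus the element means of $\bu^h$, gives the same bound for $h\|\nabla_h(\bu^h-\bw_h)\|_{L^r}$. The third term is now bounded by \eqref{eq:cont}.
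\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:patch} hold, and let $m_{\bv},m_q\ge1$, $\alpha,\beta>0$ and $\vartheta\in\{0,1\}$. Let $(\bu,p)$ and $(\bu_h,p_h)$ solve \eqref{eq:darcy} and \eqref{eq:scheme} with the sources \eqref{eq:wells}. With $r_0$ from Lemma~\ref{lem:meyers} and $\gamma_0=2/r_0-1>0$,
\begin{align}
\|\bu-\bu_h\|_{L^{r_0}}+\|p-p_h\|_{L^2}&\le C(\Theta_h+h^{\gamma_0}),\label{eq:upper}\\
\|\bu-\bu_h\|_{L^1}&\ge c\,\Theta_h-Ch^{\gamma_0}.\label{eq:lower}
\end{align}
In particular, $\bu_h\to\bu$ in $L^1(\Omega)$ if and only if $\Theta_h\to0$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:meyers} and~\ref{lem:residual} give
\begin{equation}\label{eq:yh}
\tn{(\by_h,p_h-\cR p^h)}{r_0}\le C(\Theta_h+h^{\gamma_0}).
\end{equation}
With \eqref{eq:sobolev}, \eqref{eq:wh} and \eqref{eq:moll}, this proves \eqref{eq:upper}.

For the lower bound, let $\Omega_\rho=\Omega\cap\bigcup_iB_\rho(\x_i)$ with $\rho$ small. Near $\x_i$, up to bounded terms, $\nabla N_{\x_i}$ is radial and has size comparable to $|\x-\x_i|^{-1}$. If $\x_i\in\Omega$, then $\nabla^\perp G_{\x_i}$ has the same size and is angular, again up to bounded terms. Hence $\|\bd_h\|_{L^1(\Omega_\rho)}\ge(c\rho-C\rho^2)\Theta_h$. On the other hand, \eqref{eq:sobolev} and \eqref{eq:yh} give
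\[
\|\by_h\|_{L^1(\Omega_\rho)}\le C\rho^{3/2}\|\by_h\|_{L^4}\le C\rho^{3/2}(\Theta_h+h^{\gamma_0}).
\]
By \eqref{eq:wh}, $\bu_h-\bu=\bd_h+\by_h+O(h^{\gamma_0})$ in $L^1$. Fixing $\rho$ small enough proves \eqref{eq:lower}.
\end{proof}

The proof explains our terminology. Up to a term that vanishes in $L^{r_0}$ and a term bounded in $L^4$, the computed velocity is the field of wells with rates $s_{K_i}Q_i$ and, at interior wells, of point vortices with circulations $t_{K_i}Q_i$. On uniform grids, we can also find the bounded term and the pressure.

\begin{theorem}\label{thm:limit}
In the setting of Theorem~\ref{thm:main}, let $\vartheta=0$, let $\Th$ be a uniform square grid, and let all wells lie on $\Gamma$. For each of the two reconstructions, suppose that the patches of the elements at distance at least $Ch$ from $\Gamma$ are translates of one another. Let $\psi_h$ solve the homogeneous Neumann problem
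\begin{equation}\label{eq:psi}
2\psi_h-\Delta\psi_h=\sum_iQ_i(1-s_{K_i})\Big(\delta_{\x_i}-\frac1{|\Omega|}\Big).
\end{equation}
Then
\[
\|\bu_h-(\bu+\nabla\psi_h)\|_{L^{r_0}}+\|p_h-(p+\psi_h)\|_{L^2}\to0\qquad\text{as }h\to0 .
\]
\end{theorem}

\begin{proof}
It suffices to prove the claim along a subsequence of any given sequence. We may assume that $s_{K_i}\to s_i$, so that $\bd_h\to\bd$ and $\psi_h\to\psi$. By \eqref{eq:yh} and \eqref{eq:moll}, $\tn{(\by_h,p_h)}{r_0}$ is bounded. By Lemma~\ref{lem:transfer}, \eqref{eq:sobolev} and Rellich's theorem, we may assume that $(\by_h,p_h)$ converges in $L^2$ to some $(\by,\bar p)\in X^{r_0}$. Then $\bu_h\to\bar\bu=\bu+\bd+\by$ in $L^{r_0}$.

We show that the jumps leave no trace in the limit. Let $v$ be $p_h$ or a component of $\by_h$, with values $v_k$ at the barycenters $\x_k$, $k\in\mathbb Z^2$. Away from $\Gamma$, the mean jump of $v$ across the right face of element $k$ is $\sum_lc_lv_{k+l}$. The coefficients are bounded, have bounded support, and annihilate affine data. For $\varphi\in C_c^\infty(\Omega)$, the integral of $\varphi$ times the jump over all vertical faces is therefore
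\[
h\sum_kv_k\sum_lc_l\varphi(\x_{k-l})+O(h)=O\Big(h^3\sum_k|v_k|\Big)+O(h)=O(h),
\]
where $h$ is taken to be the side length. The same holds for horizontal faces. Hence $\nabla_h\by_h\rightharpoonup\nabla\by$ and $\nabla_hp_h\rightharpoonup\nabla\bar p$ in $L^{r_0}$.

Test \eqref{eq:rem} with $(\cR\bv,\cR q)$, where $(\bv,q)$ is smooth and $\bv\cdot\bn=0$. Since $\ip{\be}{\cB\cR\bv}\to\int_\Omega\nabla\cdot\bv\dx=0$, the limit is
\begin{equation}\label{eq:limit}
(D\by,D\bv)+(\bar\bu+\nabla\bar p,\bv)+(\nabla\bar p-\bar\bu,\nabla q)=2\sum_iQ_iq(\x_i).
\end{equation}
The pair $\by=\nabla\psi-\bd$, $\bar p=p+\psi$ solves this equation. Indeed, it gives $\bar\bu+\nabla\bar p=2\nabla\psi$ and $\nabla\bar p-\bar\bu=2\nabla p$, while \eqref{eq:psi} gives $D\by=(2\psi,0)$. The difference $(\by_0,p_0)$ of two solutions satisfies, on $\mathbb T$,
\[
-\Delta\by_0+\by_0+\nabla p_0=0,\qquad\nabla\cdot\by_0=\Delta p_0 .
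\]
Hence $(2-\Delta)\nabla\cdot\by_0=0$. It follows in turn that $\nabla\cdot\by_0=0$, $p_0=0$ and $\by_0=0$.
\end{proof}

The fundamental solution of \eqref{eq:psi} is the modified Bessel function $\frac1{2\pi}K_0(\sqrt2|\x|)$. Its range does not depend on $h$, so refinement does not confine the error to the wells. If some $s_i\ne1$, the pressure is wrong as well, and the limit violates Darcy's law by $2\nabla\psi$.

\section{Correction Method}\label{sec:cure}

We now take $\vartheta=1$. Liftings and the duality argument below are standard tools for DG methods \cite{ABCM}. The point is that liftings of the lowest order remove both defects on every admissible mesh.

\begin{lemma}\label{lem:exact}
Let $\vartheta=1$. Then $s_K=1$ for all $K\in\Th$, and $\Theta_h\le Ch^\gamma$ for every $\gamma\in(0,1)$.
\end{lemma}

\begin{proof}
Since $\int_\Omega\lift j\dx=\sum_e\int_ej\ds$, we have $\mu(z)(\overline\Omega)=\int_\Omega z^\circ\dx$. Therefore $s_K=\ip{z_K}{\be}=\ip{F_K}{\be}=1$. Let $\x_i\in\Omega$ and $K=K_i$. Take $\bv=\nabla^\perp(\chi|\x-\x_i|^2/4)$, where $\chi\in C_c^\infty(\Omega)$ equals $1$ near $\x_i$. Then $D\bv=(0,1)$ near $\x_i$. By \eqref{eq:interp} and \eqref{eq:moment},
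\[
t_K+O(h^\gamma)=\ip{z_K}{\cB\cR\bv}=\ip{F_K}{\cB\cR\bv}=O(h).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\vartheta=1$ and $1<r<2$. Let $\xi=(\by,\varrho)$ be piecewise $H^1$, with $\varrho$ of zero mean. If $|\cA(\xi;\xi_h)|\le\delta\tn{\xi_h}{r'}$ for all $\xi_h\in X_h$, then $\|\xi\|_{L^2}\le C(\delta+h\tn{\xi}{2})$.
\end{lemma}

\begin{proof}
Extend $\xi$ by reflection, and let $\xi^*=(\bv,q)$ solve
\[
-\Delta\bv+\bv-\nabla q=\by,\qquad-\nabla\cdot\bv-\Delta q=\varrho\qquad\text{on }\mathbb T,
\]
with $q$ of zero mean. This system has constant coefficients and is coercive, because its coupling is skew. Thus $\|\xi^*\|_{H^2}\le C\|\xi\|_{L^2}$. By symmetry, $\bv\cdot\bn$, $\nabla\times\bv$ and $\partial_{\bn}q$ vanish on $\Gamma$. For $\varphi\in[H^1(\Omega)]^2$, the trace and Poincar\'e inequalities give
\[
\Big|(\lift j,\varphi)-\sum_{e\in\eh}\int_ej\cdot\varphi\ds\Big|\le Ch\Big(\sum_{e\in\eh}h^{-1}\|j\|_{L^2(e)}^2\Big)^{1/2}\|\nabla\varphi\|_{L^2}.
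\]
We apply this with $\varphi=D\bv$ and $\varphi=\bv-\nabla q$, and integrate by parts. Up to errors of size $Ch\tn{\xi}{2}\|\xi^*\|_{H^2}$, we find that $\ip{\cB\by}{\cB\bv}$ equals $-(\by,\Delta\bv)$, and that $(\nabla_\vartheta\varrho,\bv-\nabla q)$ equals $-(\varrho,\nabla\cdot\bv-\Delta q)$. Also, $b_h(\bv,\varrho)=-(\varrho,\nabla\cdot\bv)$ and $b_h(\by,q)=(\by,\nabla q)$. Collecting terms,
\[
\big|2\cA(\xi;\xi^*)-\|\xi\|_{L^2}^2\big|\le Ch\tn{\xi}{2}\|\xi\|_{L^2}.
\]
Finally, Lemma~\ref{lem:transfer}, \eqref{eq:cont} and the embedding $H^2\subset W^{1,r'}$ give
\[
|\cA(\xi;\xi^*)|\le|\cA(\xi;\xi^*-\pi_h\xi^*)|+|\cA(\xi;\pi_h\xi^*)|\le C(h\tn{\xi}{2}+\delta)\|\xi\|_{L^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cure}
Let Assumption~\ref{as:patch} hold, and let $\vartheta=1$, $\alpha,\beta>0$ and $m=\min\{m_{\bv},m_q\}\ge1$.
\begin{enumerate}
\item For the sources \eqref{eq:wells} and every $\varepsilon>0$,
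\[
\|\bu-\bu_h\|_{L^1}+\|p-p_h\|_{L^2}\le Ch^{1-\varepsilon}.
\]
\item If $(\bu,p)\in[H^{m+1}(\Omega)]^2\times H^{m+1}(\Omega)$ solves \eqref{eq:darcy} and $f_h=f$, then
\[
\|\bu-\bu_h\|_{L^2}+\|p-p_h\|_{L^2}+h\tn{(\bu-\bu_h,p-p_h)}{2}\le Ch^{m+1}\|(\bu,p)\|_{H^{m+1}}.
\]
\item GMRES with the piecewise constant preconditioner of \cite{CGLLYZ} converges, in the norm of that preconditioner, at a rate independent of $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\xi=(\by_h,p_h-p^h)$. On $X_h$, the inverse inequality gives $\tn{\cdot}{2}\le Ch^{-\gamma_0}\tn{\cdot}{r_0}$. Hence \eqref{eq:yh}, Lemma~\ref{lem:exact} and \eqref{eq:moll} show that $\tn{\xi}{2}\le C$. We may assume $\varepsilon<1$, and choose $r$ with $2/r-1=1-\varepsilon$. Lemmas~\ref{lem:residual}, \ref{lem:exact} and~\ref{lem:dual} give $\|\xi\|_{L^2}\le Ch^{1-\varepsilon}$. The claim follows from \eqref{eq:wh} and \eqref{eq:moll}.

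(2) The exact solution has no jumps, so the corrected scheme is consistent. The operator $\cR$ approximates it to order $h^m$ in $\tn{\cdot}{2}$, by Assumption~\ref{as:patch} and the Bramble--Hilbert lemma. Thus \eqref{eq:cont} and \eqref{eq:coer} give the energy estimate. Lemma~\ref{lem:dual} with $\delta=0$ gives the $L^2$ estimate.

(3) By \cite[Lemma~4.1]{CGLLYZ}, the norm that the preconditioner induces on coefficient vectors is uniformly equivalent to $\tn{\cdot}{2}$ on $X_h$. By \eqref{eq:cont} and \eqref{eq:coer}, the preconditioned matrix has norm at most $C$ and coercivity constant at least $c$ in the corresponding inner product. As in \cite[Theorem~4.1]{CGLLYZ}, $k$ steps reduce the residual by at least the factor $(1-c^2/C^2)^{k/2}$.
\end{proof}

The correction introduces no new unknown or parameter. It widens the matrix stencil by one layer of elements.

\section{Examples}\label{sec:examples}

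In this section, $\vartheta=0$, and we prove that $s_K$ stays away from $1$ in three configurations. The meshes are rectangular, with rows of height $h$. The pressure space, the parameter $\beta$, and the velocity patches away from the well under study are arbitrary, subject to Assumption~\ref{as:patch}. We first reduce the calculation of $s_K$ to a local corrector problem, of the kind familiar from homogenization.

\begin{lemma}\label{lem:local}
Fix $\x_0\in\overline\Omega$, a disc $U$ centered at $\x_0$, and $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $\x_0$. For each $h$, let $\x_0\in\overline K$, and let $z^0\in Z_h$ and $z^*\in\cH$ satisfy $|z^0|_h+|z^*|_h\le C$. Suppose that $(z^*)^\circ\to(1,0)$ weakly-$*$ in $L^\infty(U\cap\Omega)$, and that $\ip{z^*}{\cB\bv}=0$ for all $\bv\in\Vh$ supported in $U$. Then
\[
s_K=\ip{F_K}{z^0}+\ip{z_K}{\chi(z^*-z^0)}+o(1).
\]
\end{lemma}

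\begin{proof}
Passing to a subsequence, we may assume that $(s_K,t_K)\to(s,t)$. By \eqref{eq:far}, $\bw_K$ converges in $L^1$ to $\bw=s\nabla N_{\x_0}+t\nabla^\perp G_{\x_0}$. For $\bv\in\Vh$, put $c_h(\bv)=\ip{z^*}{\cB\cR(\chi\bv)-\chi\cB\bv}$. By \eqref{eq:comm}, $|c_h(\bv)|\le C\|\bv\|_{L^1}$. For $\bv\in[C_c^\infty(\Omega)]^2$, we have $\cR(\chi\cR\bv)=\cR(\chi\bv)$, so \eqref{eq:interp} gives $c_h(\cR\bv)\to(\bv,\nabla\chi)$. By density,
\[
c_h(\bw_K)\to(\bw,\nabla\chi)=-s+\frac{s}{|\Omega|}\int_\Omega\chi\dx .
\]
On the other hand,
\[
0=\ip{z^*}{\cB\cR(\chi\bw_K)}=\ip{z_K}{\chi z^*}-\frac{s_K}{|\Omega|}\ip{\be}{\chi z^*}+c_h(\bw_K).
\]
Since $\ip{\be}{\chi z^*}\to\int_\Omega\chi\dx$, we get $\ip{z_K}{\chi z^*}\to s$. Finally, \eqref{eq:moment} and $z^0\in Z_h$ give $\ip{z_K}{\chi z^0}=\ip{z_K}{z^0}+o(1)=\ip{F_K}{z^0}+o(1)$.
\end{proof}

All our correctors are built from piecewise polynomials $V$ of one variable, measured in units of $h$. We write $V'$ for the piecewise derivative, $[V]$ for the right value minus the left value at an interior node, and
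\[
\cQ(V)=\int(V')^2\,\mathrm dx+2\alpha\sum[V]^2 .
\]

\subsection{Interior Wells}

We begin with an example in which the boundary plays no role.

\begin{example}\label{ex:periodic}
The columns have the periodically repeated widths $3h,h,h$, and $m_{\bv}=2$. Away from $\Gamma$, the patch $S(K)$ consists of $K$ and its eight neighbors, as prescribed in \cite{CGLLYZ} for $\#S(K)=9$. The well $\x_1$ is any fixed point of $\Omega$.
\end{example}

\begin{theorem}\label{thm:periodic}
In Example~\ref{ex:periodic}, for every $\alpha>0$,
\[
s_{K_1}=o(1)+\begin{cases}1+\dfrac{48}{328+165\alpha},&\text{if $K_1$ has width }3h,\\[2ex]1-\dfrac{72}{328+165\alpha},&\text{if $K_1$ has width }h.\end{cases}
\]
Consequently, $\liminf_{h\to0}\|\bu-\bu_h\|_{L^1}>0$.
\end{theorem}

\begin{proof}
Data that are constant in each column are fitted exactly by the parabola through three consecutive columns. Shift the coordinate so that one period consists of the intervals $(-\frac32,\frac32)$, $(\frac32,\frac52)$ and $(\frac52,\frac72)$. Among the $5$-periodic reconstructed functions, let $\Phi$ minimize $\cQ(V)+2\int V'$, taken over one period. The minimizer is unique up to a constant, and the problem is invariant under $V(x)\mapsto-V(-x)$. So we may take $\Phi=\tau\Psi$, where $\Psi$ has the values $0,1,-1$ at the centers $0,2,3$. On the first two intervals,
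\[
\Psi=\tfrac12x\qquad\text{and}\qquad\Psi=1-\tfrac76(x-2)-\tfrac56(x-2)^2,
\]
and $\Psi$ is odd about $\frac52$. Its jumps are $\frac58,-\frac5{12},\frac58$. Hence
\[
\int\Psi'=-\frac56,\qquad\cQ(\Psi)=\frac{425}{108}+\frac{275}{144}\alpha,\qquad\tau=\frac{5}{6\,\cQ(\Psi)}=\frac{72}{340+165\alpha}.
\]
The mean of $1+\Phi'$ is $1-\tau/6$ over a period, $1+\tau/2$ over a wide column, and $1-7\tau/6$ over a narrow one. Put
\[
z^0=z^*=\frac{\be+\cB\cR(h\Phi(x/h),0)}{1-\tau/6}.
\]
Let $\bv\in\Vh$ be supported near $\x_1$. Then $\ip{z^*}{\cB\bv}$ equals the pairing, over one period cell, with $\cB$ applied to the sum of all periodic translates of $\bv$. That sum depends only on $x$. Its second component contributes only to the curl and the tangential jumps, where $z^*$ vanishes. Its first component contributes zero by the Euler--Lagrange equation for $\Phi$. Lemma~\ref{lem:local} now gives $s_{K_1}=\ip{F_{K_1}}{z^0}+o(1)$, which is the stated value. The last assertion follows from \eqref{eq:lower}.
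\end{proof}

\subsection{Boundary Wells}

On a uniform grid, the corrector is a boundary layer. We prepare the calculation for both degrees $m=m_{\bv}\in\{1,2\}$. For values $V_k$ on the intervals $(k,k+1)$, $k\ge0$, put
\[
M_k=\tfrac12(V_{k+1}-V_{k-1}),\qquad S_k=V_{k+1}-2V_k+V_{k-1}\qquad(k\ge1).
\]
These numbers determine the values up to a constant. Their only constraint is $M_{k+1}-M_k=\frac12(S_k+S_{k+1})$. We consider square summable sequences $(M_k,S_k)$, and abbreviate $(M,S)=(M_1,S_1)$. For $k\ge1$, the reconstruction on $(k,k+1)$ will be
\[
V=V_k+M_k\hat x+\tfrac{m-1}2S_k\hat x^2,\qquad\hat x=x-k-\tfrac12 .
\]
Its jump at $x=k+1$ is $-(S_{k+1}-S_k)/(4m)$, and these jumps add up to $S/(4m)$. The corresponding part of $\cQ$ is
\[
\cQ_1(V)=\sum_{k\ge1}\Big(M_k^2+\frac{m-1}{12}S_k^2+\frac{\alpha}{8m^2}(S_{k+1}-S_k)^2\Big).
\]

\begin{lemma}\label{lem:tail}
Let $b=\big(\frac{m-1}{48}+\frac{\alpha}{8m^2}\big)^{1/2}$ and $a=\big(2b+\frac{m+2}{12}\big)^{1/2}$. For given $(M,S)$,
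\[
\min\cQ_1=\Big(a+\frac12\Big)M^2+2bMS+\Big(ab+\frac{m-1}{24}\Big)S^2,
\]
and the minimizing sequence $(M_k,S_k)$ decays exponentially.
\end{lemma}

\begin{proof}
Let a bar denote the mean of the terms $k$ and $k+1$, and let $\delta$ denote their difference, so that $\delta M=\bar S$. Splitting each square evenly between its two neighboring pairs, we obtain
\[
\cQ_1=\frac12M_1^2+\frac{m-1}{24}S_1^2+\sum_{k\ge1}\Big(\bar M^2+\frac{m+2}{12}\bar S^2+b^2(\delta S)^2\Big).
\]
We have $\delta(M^2)=2\bar M\bar S$, $\delta(MS)=\bar S^2+\bar M\delta S$ and $\delta(S^2)=2\bar S\delta S$. So each summand equals
\[
(\bar M+a\bar S+b\,\delta S)^2-\delta\big(aM^2+2bMS+abS^2\big).
\]
The second part telescopes. The squares vanish when $(M_k,S_k)$ is generated by the trapezoidal rule for $M'=S$, $bS'=-M-aS$. Both eigenvalues $\lambda$ of this system have negative real part. Hence $|2+\lambda|<|2-\lambda|$, and the sequence decays exponentially.
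\end{proof}

Once the reconstruction on $(0,1)$ is specified, let $\Phi$ minimize $\cQ(V)-2\sum[V]$ on the half-line. By Lemma~\ref{lem:tail}, $\Phi$ is bounded and $\Phi'$ decays exponentially. We fix the free constant by $\Phi(0)=1/(2\alpha)$. A reconstructed $V$ with bounded support satisfies $V(0)+\int V'+\sum[V]=0$. For such $V$, the Euler--Lagrange equation therefore reads
\begin{equation}\label{eq:layer}
\int_0^\infty(1+\Phi')V'\,\mathrm dx+2\alpha\sum[\Phi][V]+2\alpha\Phi(0)V(0)=0 .
\end{equation}

\begin{example}\label{ex:side}
The mesh is a uniform square grid, and $m_{\bv}=2$. The patch $S(K)$ consists of the nine elements with barycenters closest to $\x_K$, as in \cite{CGLLYZ}. The well $\x_1$ is a fixed point of $\Gamma$ other than a corner.
\end{example}

\begin{theorem}\label{thm:side}
In Example~\ref{ex:side}, for every $\alpha>0$, we have $s_{K_1}\to1-\sigma(\alpha)$, where
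\[
\sigma(\alpha)=\frac{a+b+\frac12}{(a+\frac32)(8ab+9)-8(b-1)^2}>0,\qquad b=\sqrt{\frac1{48}+\frac\alpha{32}},\quad a=\sqrt{2b+\frac13}.
\]
Consequently, $\liminf_{h\to0}\|\bu-\bu_h\|_{L^1}>0$.
\end{theorem}

\begin{proof}
We may assume that $\x_1$ lies on the side $x=0$. Near $\x_1$, the patches are invariant under vertical translation. They are $3\times3$ blocks, except in the first column, where they have the offsets $(0,0)$, $(0,\pm1)$, $(0,\pm2)$, $(1,0)$, $(1,\pm1)$, $(2,0)$. Every patch meets exactly three columns. So data that are constant in each column are reconstructed as above, with the same parabola on $(0,1)$ and $(1,2)$.

Take $z^0=z^*=\be+\cB\cR(h\Phi(x/h),0)$. Summing vertical translates as in the proof of Theorem~\ref{thm:periodic}, we see from \eqref{eq:layer} that Lemma~\ref{lem:local} applies. Thus
\[
s_{K_1}\to1+\int_0^1\Phi'\,\mathrm dx=1+M-S .
\]
The interval $(0,1)$ adds $(M-S)^2+S^2/12$ to $\cQ_1$, and there is no jump at $x=1$. By Lemma~\ref{lem:tail}, $(M,S)$ minimizes
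\[
\big(a+\tfrac32\big)M^2+2(b-1)MS+\big(ab+\tfrac98\big)S^2-\tfrac14S .
\]
The quadratic part is positive definite, with determinant $d=(a+\frac32)(ab+\frac98)-(b-1)^2$. We find $M=(1-b)/(8d)$ and $S=(a+\frac32)/(8d)$. Hence $S-M=\sigma(\alpha)>0$, and \eqref{eq:lower} applies.
\end{proof}

For instance, $\sigma(1)\approx0.078$. A larger penalty helps only slowly, since $\sigma(\alpha)\sim(2\alpha)^{-1/2}$ as $\alpha\to\infty$. If all wells are of this kind and the pressure uses the same reconstruction, Theorem~\ref{thm:limit} shows that the whole sequence $(\bu_h,p_h)$ converges. Its limit is $(\bu+\nabla\psi,p+\psi)$, where $\psi$ solves the Neumann problem $2\psi-\Delta\psi=\sigma(\alpha)f$.

\subsection{The Five-Spot Problem}

At a corner, two boundary layers interact. We bound the interaction by the hypercircle argument of Prager and Synge \cite{PS}.

\begin{example}\label{ex:corner}
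The wells are $\x_1=(0,0)$ and $\x_2=(L,L)$, with $Q_2=-Q_1=\frac14$. The mesh is a uniform square grid, and $m_{\bv}=1$. The patch $S(K)$ consists of $K$, the two nearest elements in its row, and the two nearest elements in its column.
\end{example}

These patches satisfy Assumption~\ref{as:patch} and the cardinality condition of \cite{CGLLYZ}. Along $\Gamma$, they differ from the five nearest elements.

\begin{theorem}\label{thm:corner}
In Example~\ref{ex:corner}, for every $\alpha\ge1$, we have $\liminf_{h\to0}s_{K_1}>1$. Consequently, $\liminf_{h\to0}\|\bu-\bu_h\|_{L^1}>0$.
\end{theorem}

\begin{proof}
The least squares problems for the two slopes decouple. So the mean of a reconstructed function over the height of a row is the one-dimensional reconstruction of the data in that row, and likewise for columns. On $(0,1)$, the slope is
\[
\tfrac15\big((V_1-V_0)+2(V_2-V_0)\big)=M-\tfrac1{10}S .
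\]
The jump at $x=1$ is $-\frac9{20}S$, and all jumps add up to $-\frac15S$. By Lemma~\ref{lem:tail}, the values $(M,S)$ of $\Phi$ minimize
\[
q_0(M,S)+\tfrac{81}{200}\alpha S^2+\tfrac25S,\qquad q_0(M,S)=\big(M-\tfrac1{10}S\big)^2+\big(a+\tfrac12\big)M^2+2bMS+abS^2,
\]
where $b=\sqrt{\alpha/8}$ and $a=\sqrt{2b+1/4}$. Thus $S<0$ and $M=|S|(b-\frac1{10})/(a+\frac32)$. The last quotient equals $(a^2-\frac9{20})/(2a+3)$, so it increases with $\alpha$. The quotient $(ab+\frac1{100})/\alpha$ decreases with $\alpha$. At $\alpha=1$, their values are $0.102\ldots$ and $0.355\ldots$. Since $M$ minimizes $q_0(\cdot,S)$, we obtain for $\alpha\ge1$
\begin{equation}\label{eq:cornerbounds}
g_0:=\Phi'|_{(0,1)}\ge\tfrac15|S|,\qquad A:=\int(\Phi')^2\le q_0(M,S)\le q_0(0,S)\le0.36\,\alpha S^2 .
\end{equation}
At the minimizer, $\frac{81}{200}\alpha S^2\le\cQ(\Phi)=\sum[\Phi]=\frac15|S|$. Hence $\cQ(\Phi)\le\frac8{81\alpha}\le\frac1{10\alpha}$.

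Take $z^0=\be+\cB\cR(h\Phi(x/h),h\Phi(y/h))$. Near $\x_1$, its element part is $(1+\Phi'(x/h)+\Phi'(y/h),0)$. In a fixed neighborhood of $\x_1$, we define
\[
(z^*)^\circ=\big((1+\Phi'(x/h))(1+\Phi'(y/h)),0\big),\qquad
(z^*)^\partial=\begin{cases}(1+\Phi'(y/h))(z^0)^\partial&\text{on vertical faces},\\(1+\Phi'(x/h))(z^0)^\partial&\text{on horizontal faces},\end{cases}
\]
and we put $z^*=0$ elsewhere. Let $\bv\in\Vh$ be supported near $\x_1$. Since $\Phi'$ is piecewise constant, $\ip{z^*}{\cB\bv}$ is a linear combination of the left-hand sides of \eqref{eq:layer} for the row means of $v_1$ and the column means of $v_2$. So it vanishes, and Lemma~\ref{lem:local} applies.

For $\zeta=\chi(z^*-z^0)$, we have $\ip{F_{K_1}}{\zeta}=g_0^2\ge0$. By \eqref{eq:cornerbounds},
\[
h^{-2}\|\zeta\|^2\le A^2+2A\Big(2\alpha\sum[\Phi]^2+\frac1{2\alpha}\Big)\le2A\Big(\cQ(\Phi)+\frac1{2\alpha}\Big)\le0.432\,S^2\le\frac49S^2 .
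\]
The operator $2P_h-I$ is an isometry, and $\|F_{K_1}\|=1/h$. Therefore
\[
\ip{z_{K_1}}{\zeta}=\tfrac12\ip{F_{K_1}}{\zeta}+\tfrac12\ip{(2P_h-I)F_{K_1}}{\zeta}\ge-\tfrac13|S| .
\]
Since $\ip{F_{K_1}}{z^0}=1+2g_0\ge1+\frac25|S|$, we conclude that $\liminf s_{K_1}\ge1+\frac1{15}|S|>1$. The last assertion follows from \eqref{eq:lower}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For Darcy flow on a square with unit permeability, we have shown that the stabilized RDA scheme multiplies the rate of a single-element well by a factor determined by the mesh, the patches and the velocity penalty. This factor, together with a circulation at interior wells, decides convergence. It can stay away from $1$ both at the boundary of a uniform grid and in the interior of a nonuniform one. Piecewise constant liftings remove the defect and give the optimal $L^2$ order, with the same preconditioner. For the quadratic corner wells of \cite[Example~5.3]{CGLLYZ}, Lemma~\ref{lem:formula} gives the factor on each mesh, but we have not determined its limit. Variable permeability and three dimensions are not covered here. The latter needs a further idea, because the div--curl operator then has an infinite-dimensional cokernel and the proof of Lemma~\ref{lem:weighted} does not apply.

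\end{document}
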